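# Short Waits in Transitory Queues: The Error in the Large Deviations Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the large deviations principle for the lower tail of the workload in the $RS/GI/1$ queue, in which $n$ jobs arrive at i.i.d. epochs. Fix $t\in(0,1)$ and $w>0$. Suppose that the service times are positive, have finite variance and have $0$ in their support. For every arrival distribution on $[0,\infty)$, the probability that job $\lfloor nt\rfloor$ waits at most $w$ is $\exp(-nJ-\kappa n^{1/3}+o(n^{1/3}))$. The constant $\kappa\ge0$ is given by a curvature integral and the first zero of the Airy function. It is positive when the arrival density rises smoothly from zero and $w$ is below the fluid workload, so in general no polynomial prefactor can correct the large deviations estimate. We also find the order of the correction for all large $n$, up to constant factors and an additive $O(\log n)$, uniformly in the arrival distribution. It is $O(\log n)$ for uniform arrivals, and it can have exact order $n^\gamma$ for any $\gamma\in(0,1/3]$.

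## 1. Introduction

We measure the accuracy of the large deviations principle (LDP) for a transitory queue by finding the second term in the log-probability of a short wait. In the $RS/GI/1$ queue, $n$ jobs draw i.i.d. arrival epochs from a distribution $F$ on $[0,\infty)$ and bring i.i.d. service requirements $\nu_i/n$ to a single server. Let $W^n(t)$ be the workload found by job $\lfloor nt\rfloor$. Honnappa [8] established an LDP for $W^n(t)$ with uniform $F$, and proposed general $F$, including distributions without a density, as the next problem. We study the following quantity.

**Definition 1.1 (LDP error).** Fix $t\in(0,1)$ and $w>0$. If $J=-\lim_n n^{-1}\log\mathbb P(W^n(t)\le w)$ exists, the LDP error is
$$\mathcal E_n=-\log\mathbb P(W^n(t)\le w)-nJ.$$

An LDP gives no more than $\mathcal E_n=o(n)$. For the tails of light-tailed i.i.d. sums the corresponding error is $O(\log n)$ [1]. We show that the best bound valid for all transitory queues of this type is $O(n^{1/3})$. We place no restriction on $F$, and we assume throughout that the service law $G$ satisfies
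$$\mathbb P(\nu>0)=1,\qquad \mathbb E\nu^2<\infty,\qquad \mathbb P(\nu<x)>0\ \text{ for all }x>0. \tag{A}$$

Fluid and diffusion limits for this queue appear in [9, 2], and transform solutions for particular arrival laws appear in [11, 3]. Glynn and Honnappa [6] find the exponential rate of overflow at a fixed clock time when $F$ has a positive continuous density. We know of no earlier second-order result for the lower tail.

The closest work concerns paths constrained by a curved barrier. Airy functions arise there for Brownian motion in Groeneboom [7] and in Ferrari and Spohn [5]. Mallein [10] computes the $n^{1/3}$ coefficient for time-inhomogeneous random walks with exponential moments and a continuous variance profile. His weight function, which corresponds to our exponential twist, must be absolutely continuous with a Riemann-integrable derivative. Ott and Velenik [13] determine the order of the correction for a random walk bridge above a strongly concave obstacle. From this literature we take the change of measure that turns a barrier into a potential, and the use of Brownian blocks, which goes back to Mogul'skiĭ [12]. The role of convex envelopes at first order is also known; see [4]. These results do not cover an arbitrary $F$, for which the twist is merely monotone. It may have jumps and a singular continuous part, and it varies with the random arrival epoch of the tagged job.

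Our first main result, Theorem 4.1, gives matching upper and lower bounds on $\mathcal E_n$, up to $O(\log n)$, with constants that do not depend on $F$. It shows that $J$ exists and that
$$-C\log n\le\mathcal E_n\le Cn^{1/3}.$$
The bounds use a local length scale, modeled on the critical radius of a Schrödinger potential [14]. Theorem 4.2 then identifies $\kappa=\lim n^{-1/3}\mathcal E_n$ for every $F$. Finally, Corollary 4.1 gives examples. The error is $O(\log n)$ for uniform arrivals. For $F(x)=x^\theta$ on $[0,1]$, with any $\theta>1$, we have $\kappa>0$ at every level $w$ below the fluid workload. Continuous densities built from Cantor functions give every intermediate power of $n$.

### 1.1. Notation

Before Section 4.3, the letters $c,C,n_0$ denote positive constants that depend only on $t,w,G$ and may change from line to line. We always take $n\ge n_0$. The largest zero of the Airy function is $-a_1=-2.338\ldots$. The rate function of the uniform order statistics [8] is
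$$I_t(u)=t\log\frac tu+(1-t)\log\frac{1-t}{1-u}.$$
We quote one Brownian estimate, rescaled from Lemma 2.3 of the arXiv version of [10].

**Lemma 1.1.** *Let $X$ be a Brownian motion with variance $\sigma^2>0$ per unit time, started at $z$ under $\mathbb P_z$. For $\beta,\delta>0$, put $V_\ell=e^{-\beta\int_0^\ell X}\mathbf 1\{X\ge0\text{ on }[0,\ell]\}$. As $\ell\to\infty$, both*
$$\frac1\ell\log\sup_z\mathbb E_zV_\ell\qquad\text{and}\qquad\frac1\ell\log\inf_{z\in[\delta,3\delta]}\mathbb E_z\big[V_\ell;\,X(\ell)\in[\delta,3\delta]\big]$$
*converge to $-2^{-1/3}a_1(\sigma\beta)^{2/3}$.*

By monotonicity in $\beta$, the lemma also holds for $\beta=0$.

## 2. Model

Let $Q(v)=\inf\{x:F(x)>v\}$, $v\in[0,1)$, be the right-continuous quantile function. Job $j$ arrives at $Q(U_{(j)})$, where $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics. Its service time is $\nu_j/n$, where the marks $\nu_j$ are i.i.d. with law $G$ and independent of the epochs. The queue starts empty. With $k=\lfloor nt\rfloor$ and $m=k-1$, Lindley's recursion gives
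$$W^n(t)=\max_{1\le j\le k}\Big\{\frac1n\sum_{i=j}^{m}\nu_i-Q(U_{(k)})+Q(U_{(j)})\Big\}. \tag{2.1}$$
When $Q$ is continuous, the law of large numbers shows that $W^n(t)$ tends to the fluid workload
$$\bar w=\sup_{0\le v\le t}\{(t-v)\mathbb E\nu-Q(t)+Q(v)\}.$$

We work on the quantile scale. For finitely many marked points in $(0,u)$, let $N(v)$ and $A(v)$ be the number and the total mark of the points in $[v,u)$. Define
$$\Gamma_u=\big\{A(v)\le n(w+Q(u)-Q(v))\text{ for all }v\in[0,u)\big\}.$$
Let $p_j(u)$ be the probability of $\Gamma_u$ for $j$ independent uniform points in $(0,u)$ with independent marks of law $G$. Deleting a point preserves $\Gamma_u$, so $p_j(u)$ is nonincreasing in $j$.

**Proposition 2.1.** *We have*
$$\mathbb P(W^n(t)\le w)=\int_0^1\frac{n!}{m!\,(n-k)!}u^m(1-u)^{n-k}p_m(u)\,du, \tag{2.2}$$
*and, for each $u\in(0,1)$,*
$$\mathbb P(W^n(t)\le w)\ge\binom nm u^m(1-u)^{n-m}p_m(u). \tag{2.3}$$

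*Proof.* Since $Q$ is nondecreasing, the constraints in $\Gamma_u$ need only be checked at the points. Given $U_{(k)}=u$, the event $\{W^n(t)\le w\}$ is therefore $\Gamma_u$ for the first $m$ jobs, and this proves (2.2). If exactly $m$ points fall in $(0,u)$ and they satisfy $\Gamma_u$, then $Q(U_{(k)})\ge Q(u)$, and (2.1) gives $W^n(t)\le w$. This proves (2.3). ∎

In Section 3 we remove the exponential factor from $p_m(u)$. What remains is an expectation for a centered process with independent increments, which we estimate in Section 4.

## 3. A change of measure for the offered load

### 3.1. The rate and the twist

Consider the function equal to $Q$ on $[0,u)$ and to $w+Q(u)$ at $u$. Let $g_u$ be its least concave majorant. The function is upper semicontinuous, so $g_u$ is continuous, agrees with it at $0$ and $u$, and is affine on each interval where it is strictly larger. The right derivative $g_u'$ is nonincreasing, with infimum
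$$\lambda_u=\inf_{v<u}\frac{w+Q(u)-Q(v)}{u-v}\ge w.$$

Put $L(x)=\mathbb Ee^{-x\nu}$, and let $\Phi(y)$ be the minimizer of $xy+L(x)$ over $x\ge0$. Thus $\Phi$ is the inverse of $-L'$ on $(0,\mathbb E\nu]$, and $\Phi=0$ on $[\mathbb E\nu,\infty]$. Define $\alpha_u>0$ and the *twist* $\eta_u$ by
$$\eta_u(v)=\Phi\big(g_u'(v)/\alpha_u\big),\qquad \alpha_u\int_0^uL(\eta_u(v))\,dv=t. \tag{3.1}$$
The twist is nondecreasing and right-continuous. Let $\rho_u$ be the measure on $[0,u)$ with $\rho_u([0,v])=\eta_u(v)$. Finally, set
$$H(u)=(1-t)\log\frac{1-t}{1-u}+t\log\alpha_u-\int_0^u\eta_ug_u'\,dv, \tag{3.2}$$
$$J=\inf_{0<u<1}H(u),\qquad \mathcal U=\{u:H(u)\le J+1\}.$$
From now on $\mathcal E_n$ is computed with this $J$. Theorem 4.1 will show that this agrees with Definition 1.1.

**Lemma 3.1.** *Equation (3.1) has a unique solution $\alpha_u$. It is the unique maximizer of*
$$\Psi_u(\alpha)=(1-t)\log\frac{1-t}{1-u}+t\log\alpha+t-\int_0^u\min_{x\ge0}\{xg_u'(v)+\alpha L(x)\}\,dv,$$
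*and $H(u)=\Psi_u(\alpha_u)\ge I_t(u)$. Also $\alpha_u\ge t$, and $\alpha_u,\eta_u$ are bounded above in terms of $t,w,G$ and a lower bound for $u$. Finally, $J\le C$ and $\mathcal U\subset[c,1-c]$.*

*Proof.* Put $\pi_y(\alpha)=\alpha L(\Phi(y/\alpha))$, which is nondecreasing in $y$. It equals $\alpha$ when $\alpha\le y/\mathbb E\nu$. Otherwise it equals $y/\tau(\Phi(y/\alpha))$, where $\tau=-L'/L$. By (A), $\tau$ decreases strictly to $0$. So $\pi_y$ increases strictly and continuously from $0$ to $\infty$. The identity
$$\alpha\Psi_u'(\alpha)=t-\int_0^u\pi_{g_u'(v)}(\alpha)\,dv$$
now gives existence, uniqueness and maximality. Substitution gives $\Psi_u(\alpha_u)=H(u)$, and the choice $\alpha=t/u$, $x=0$ gives $H(u)\ge I_t(u)$.

Since $g_u'\ge w$, we have $\pi_w(\alpha_u)\le t/u\le\alpha_u$ and $\eta_u\le\Phi(w/\alpha_u)$. These are the stated bounds. In particular $J\le H(t)\le t\log\alpha_t\le C$, so $I_t\le C$ on $\mathcal U$. ∎

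The function $H$ can be discontinuous when $Q$ jumps. The next lemma gives the stability we need along minimizing sequences.

**Lemma 3.2.** *Suppose that $u_j\to u$ and $H(u_j)\to J$. Then $H(u)=J$; in particular, the infimum is attained. If $\rho_u\ne0$, then along a subsequence $\alpha_{u_j}\to\alpha_u$ and the following holds. On each compact interval $I\subset(0,u)$ where $0<\eta_u<\eta_u(u-)$,*
$$\eta_{u_j}=\psi_j\circ\eta_u\quad\text{for large }j,$$
*where $\psi_j$ tends to the identity in $C^1$ on compact subsets of $(0,\infty)$.*

*Proof.* By Lemma 3.1, $u\in(0,1)$. Choose $b<u$ so that $0<(w+Q(u'))(1-b/u')\le w$ for all $u'$ near $u$. The chord from $(0,0)$ to $(u',w+Q(u'))$ then lies above $Q$ on $[b,u')$. Since $Q(0)\ge0$, the values of $Q$ on $(b,u')$ do not affect $g_{u'}$.

Let $\varphi$ be the right derivative of the least concave majorant of $Q$ on $[0,b]$, extended by $0$ on $[b,1)$. The function $g_{u'}$ follows that majorant until it meets the tangent from $(u',w+Q(u'))$. Hence
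$$g_{u'}'=\varphi\vee\lambda_{u'},\qquad \lambda_{u'}=\min_{v\le b}\frac{w+Q(u')-Q(v)}{u'-v}. \tag{3.3}$$
Since $\limsup Q(u_j)\le Q(u)$, along a subsequence $\lambda_{u_j}\to\lambda\in[w,\lambda_u]$.

Define $\tilde\Psi$ like $\Psi_u$, with $\varphi\vee\lambda$ in place of $g_u'$. Then $\Psi_{u_j}\to\tilde\Psi$ locally uniformly. As in Lemma 3.1, $\tilde\Psi$ has a unique maximizer $\tilde\alpha$. The $\alpha_{u_j}$ stay in a compact subset of $(0,\infty)$, so $\alpha_{u_j}\to\tilde\alpha$ and
$$J=\tilde\Psi(\tilde\alpha)\ge\tilde\Psi(\alpha_u)\ge\Psi_u(\alpha_u)=H(u)\ge J.$$
Thus $H(u)=J$.

If $\rho_u\neq0$, then $\eta_u>0$ on $[b,u)$, and $\lambda<\lambda_u$ would make the second inequality strict. So $\lambda=\lambda_u$ and $\tilde\alpha=\alpha_u$. On $I$ we have $\varphi=-\alpha_uL'(\eta_u)$ and $\min_I\varphi>\lambda_u$. The last claim follows from (3.3), with $\psi_j(x)=\Phi(-\alpha_uL'(x)/\alpha_{u_j})$. ∎

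### 3.2. The twisted offered load

Under $\mathbb P^u$, let the marked points form a Poisson process on $(0,u)\times(0,\infty)$ with intensity $n\alpha_ue^{-\eta_u(v)x}\,dv\,G(dx)$. Its total mass is $nt$. Put
$$Z(v)=\mathbb E^uA(v)-A(v),\qquad Y(v)=N(v)-\mathbb E^uN(v).$$
As $v$ decreases from $u$, the pair $(Z,Y)$ starts at the origin and has independent centered increments.

Let $S_u$ be the support of $\rho_u$. By Lemma 3.1 we can fix $\varepsilon=\varepsilon(t,w,G)>0$ with $\varepsilon<u$ and $\varepsilon\alpha_u\mathbb E\nu<w$ for all $u\in\mathcal U$. Define
$$R_n^+(u)=\mathbb E^u\big[e^{-\int Z\,d\rho_u};\ Z\ge0\text{ on }S_u\big]\le1,$$
$$R_n^-(u,y)=\mathbb E^u\big[e^{-\int Z\,d\rho_u};\ Z\ge0\text{ on }[0,u-\varepsilon],\ 0\le Y(0)\le y\big].$$

**Proposition 3.1.** *We have*
$$\mathbb P(W^n(t)\le w)\le Cn\Big(\sup_{u\in\mathcal U}e^{-nH(u)}R_n^+(u)+e^{-n(J+1)}\Big). \tag{3.4}$$
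*For $u\in\mathcal U$ and $y\ge0$, we have $S_u\subset[0,u-\varepsilon)$ and*
$$\mathbb P(W^n(t)\le w)\ge c\,e^{-nH(u)-Cy}R_n^-(u,y). \tag{3.5}$$

*Proof.* Since $-\alpha_uL'(\eta_u)=g_u'\wedge\alpha_u\mathbb E\nu$, for $v<u$ we have
$$\mathbb E^uA(v)=n\int_v^u(g_u'\wedge\alpha_u\mathbb E\nu)\le n(w+Q(u)-Q(v)). \tag{3.6}$$
If $v\in S_u$, then $g_u(v)=Q(v)$ and $\eta_u>0$ on $(v,u)$, so equality holds in (3.6). Consequently $\Gamma_u\subset\{Z\ge0\text{ on }S_u\}$. Equality also forces $w\le(u-v)\alpha_u\mathbb E\nu$, which proves the claim about $S_u$.

In the other direction, $\{Z\ge0\text{ on }[0,u-\varepsilon]\}\subset\Gamma_u$ for $u\in\mathcal U$. The constraints for $v\le u-\varepsilon$ follow from (3.6). The others follow from $A(v)\le A(u-\varepsilon)\le n\varepsilon\alpha_u\mathbb E\nu\le nw$.

For marked points $(v_i,x_i)$, Fubini's theorem gives
$$\sum_i\eta_u(v_i)x_i=\int A\,d\rho_u=n\int_0^u\eta_ug_u'\,dv-\int Z\,d\rho_u.$$
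Writing out the Poisson density on $\{N(0)=j\}$, we obtain
$$\frac{(n\alpha_uu)^j}{j!}\,p_j(u)=e^{nt+n\int\eta_ug_u'}\ \mathbb E^u\big[e^{-\int Z\,d\rho_u};\ \Gamma_u,\ N(0)=j\big]. \tag{3.7}$$

Since $J\le C$, a small constant $u_0$ satisfies $\mathbb P(U_{(k)}<u_0)\le2^nu_0^k\le e^{-n(J+1)}$. For $u\ge u_0$ we have $\alpha_u\le C$. Use (3.7) with $j=m$, Stirling's formula, and the bounds $n-k\ge n(1-t)$ and $1\le nt-m<2$. They show that the integrand in (2.2) is at most $Cne^{-nH(u)}R_n^+(u)$. This proves (3.4).

For $u\in\mathcal U$ and $j\ge m$, the left side of (3.7) is at most $C^{j-m}$ times its value at $j=m$, because $p_j\le p_m$. Summing over the integers $j\in[nt,nt+y]$ gives
$$\frac{(n\alpha_uu)^m}{m!}\,p_m(u)\ge c\,e^{-Cy}e^{nt+n\int\eta_ug_u'}R_n^-(u,y).$$
Now (2.3) and Stirling's formula give (3.5). ∎

### 3.3. Estimates on a block

A *block* is an interval $B=[a,b)\subset[0,u)$. Put
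$$q(B)=\sup_{z\in\mathbb R}\mathbb E^u\Big[e^{-\int_B(z+Z-Z(b))\,d\rho_u};\ z+Z-Z(b)\ge0\text{ on }S_u\cap B\Big]\le1.$$
Conditioning successively on the points to the right of each block shows that, for disjoint blocks $B_i$,
$$R_n^+(u)\le\prod_iq(B_i). \tag{3.8}$$

**Lemma 3.3.** *Let $u\in\mathcal U$, let $[a,b)$ be a block, and let $a<a'<b$ with $\mu=\rho_u([a,a'])>0$. Then*
$$q([a,b))\le\frac{C_0}{\mu\sqrt{n(b-a')}},\qquad C_0=C_0(t,w,G).$$

*Proof.* Let $\xi=\int_{[a,a']}(z+Z-Z(b))\,d\rho_u$. The expectation that defines $q$ is at most $\mathbb E^u[e^{-\xi};\xi\ge0]$. We can write $\xi=\mu X+\xi'$, where $X=Z(a')-Z(b)$ is independent of $\xi'$. Splitting the range of $\xi$ into unit intervals gives
$$q([a,b))\le2\sup_x\mathbb P^u(x\le X\le x+1/\mu).$$

Fix $0<x_0<x_1$ with $G([x_0,x_1])>0$. The number of points in $[a',b)$ with marks in $[x_0,x_1]$ is Poisson with mean at least $cn(b-a')$. Condition on the other points and on an infinite i.i.d. list from which these marks are read. At most $1+1/(\mu x_0)$ values of that number put $X$ in $[x,x+1/\mu]$, and each has probability at most $(cn(b-a'))^{-1/2}$. Since $\mu\le C$, the result follows. ∎

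**Lemma 3.4.** *Take a sequence of instances $(n,F,u)$ with $u\in\mathcal U$, and blocks $[b-h,b)$. Suppose that $nh\to\infty$, $\alpha_u\to\alpha$, and $\eta_u(b-hx)\to\zeta(x)$ for a.e. $x\in[0,1]$. Then*
$$x\mapsto(nh)^{-1/2}\big[(Z,Y)(b-hx)-(Z,Y)(b)\big]$$
*converges weakly to a continuous centered Gaussian process with independent increments and covariance density*
$$\alpha\begin{pmatrix}L''(\zeta(x))&L'(\zeta(x))\\ L'(\zeta(x))&L(\zeta(x))\end{pmatrix}. \tag{3.9}$$
*The limit has full support among continuous paths starting at the origin.*

*Proof.* The processes are compensated Poisson sums, and their covariances converge by dominated convergence. The mark intensity per unit length is at most $Cn\,G$ and $\mathbb E\nu^2<\infty$, so Lindeberg's condition holds. The functional central limit theorem gives the convergence.

By (A), $\nu$ is not constant, so (3.9) is uniformly positive definite for $\alpha\in[t,C]$ and $\zeta\in[0,C]$. The Cameron–Martin space therefore contains every smooth path starting at the origin, which gives full support. ∎

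**Lemma 3.5.** *For each $M\ge1$ there are $p>0$ and $M'\geq1$, depending only on $M,t,w,G$, with the following property. Let $u\in\mathcal U$, let $[a,b)$ be a block with $n(b-a)\ge M'$, and let $\omega,\omega'$ lie within a factor $M$ of $\sqrt{n(b-a)}$.*

*a) From any value $(Z,Y)(b)\in[\omega,3\omega]^2$, there is probability at least $p$ that $(Z,Y)(a)\in[\omega',3\omega']^2$ and $0\le Z\le4(\omega\vee\omega')$ on $[a,b]$.*

*b) From $(Z,Y)(b)=(0,0)$, there is probability at least $p$ that $(Z,Y)(a)\in[\omega',3\omega']^2$.*

*Proof.* Both events occur if each coordinate stays within $\omega\wedge\omega'$ of the linear path from the starting value to $(2\omega',2\omega')$. If the lemma failed, the probability of doing so would tend to $0$ along a sequence with $n(b-a)\to\infty$. The twists are monotone and uniformly bounded. Helly's selection theorem gives a subsequence to which Lemma 3.4 applies, and along which the rescaled linear paths converge. This contradicts full support. ∎

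## 4. The error in the LDP

### 4.1. The order of the error

Over a distance $r$, the process $Z$ fluctuates by about $\sqrt{nr}$. The weight $e^{-\int Z\,d\rho_u}$ restricts these fluctuations once $\sqrt{nr}$ times the nearby mass of $\rho_u$ reaches $1$. This suggests the definitions
$$r_{n,u}(v)=\inf\big\{r>0:\ nr\,\rho_u([v-r,v+r])^2\ge1\big\},\qquad D_n(u)=\int_0^u\frac{dv}{r_{n,u}(v)},$$
$$\Delta_n=\inf_{u\in\mathcal U}\big\{n(H(u)-J)+D_n(u)\big\}.$$
If $\rho_u=0$, then $r_{n,u}=\infty$ and $D_n(u)=0$. Otherwise the infimum defining $r_{n,u}(v)$ is attained, and inclusion of intervals shows that $r_{n,u}$ is $1$-Lipschitz. For $u\in\mathcal U$ we also have $r_{n,u}\ge c/n$.

**Theorem 4.1 (Order of the error).** *Assume (A), and fix $t\in(0,1)$ and $w>0$. There are $c,C,n_0$, depending only on $t,w,G$, such that for every $F$ and all $n\ge n_0$,*
$$c\Delta_n-C\log n\le\mathcal E_n\le C\Delta_n+C\log n,\qquad 0\le\Delta_n\le Cn^{1/3}.$$

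*Proof.* Fix $u\in\mathcal U$, and write $\rho=\rho_u$ and $r=r_{n,u}$.

**a) The bound on $\Delta_n$.** Let $\rho^*(v)=\sup_{x>0}\rho([v-x,v+x])/x$. The definition of $r$ gives $1/r(v)\le n^{1/3}\rho^*(v)^{2/3}$. By the Hardy–Littlewood inequality, $\{\rho^*>x\}$ has measure at most $C/x$. Thus $\int_0^1(\rho^*)^{2/3}\le C$ and $D_n(u)\le Cn^{1/3}$. Apply this to a minimizer of $H$.

**b) The upper bound on $\mathcal E_n$.** Take $p,M'$ from Lemma 3.5 with $M=3$, and let $M_0=5M'$. The function
$$s(v)=\min\{\varepsilon,\ M_0/n+v,\ M_0/n+r(v)\}$$
is $1$-Lipschitz and at least $M_0/n$. Starting from $b_0=u$, put $b_{i+1}=b_i-s(b_i)/4$ if $b_i>s(b_i)/2$. Otherwise put $b_{i+1}=0$ and stop.

Each block $B_i=[b_{i+1},b_i)$ has length $h_i\in[s(b_i)/5,s(b_i)/2]$, and $s/s(b_i)\in[1/2,3/2]$ on its closure. Hence the number $l$ of blocks satisfies
$$l\le8\int_0^u\frac{dv}{s(v)}\le C(D_n(u)+\log n).$$

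Apply Lemma 3.5 on each $B_i$, with $\omega=\sqrt{ns(b_i)}$ and $\omega'=\sqrt{ns(b_{i+1})}$. Use part b) on $B_0\subset[u-\varepsilon,u)$ and part a) on the other blocks. With probability at least $p^l$, we obtain
$$0\le Z\le C\sqrt{nh_i}\ \text{ on }B_i\ \ (i\ge1),\qquad 0\le Y(0)\le3\sqrt{M_0}.$$

If $r(b_i)>M_0/n$, then $h_i<r(b_i)$, and so $\sqrt{nh_i}\,\rho(B_i)<1$. On all other blocks $nh_i\le M_0$. Since $\rho$ has mass at most $C$ and $\rho(B_0)=0$, we have $\int Z\,d\rho\le C(l+1)$ on this event. Therefore $R_n^-(u,3\sqrt{M_0})\ge e^{-C(l+1)}$, and (3.5) gives
$$\mathcal E_n\le n(H(u)-J)+CD_n(u)+C\log n.$$
Now take the infimum over $u\in\mathcal U$.

**c) The lower bound on $\mathcal E_n$.** By (3.4) and part a), it suffices to show that
$$R_n^+(u)\le n^Ce^{-cD_n(u)}. \tag{4.1}$$
We may assume $\rho\ne0$. Let $K=1\vee2C_0$, and now put $s=K^2r$. Then
$$\rho([v-s(v),v+s(v)])\ge K/\sqrt{ns(v)}. \tag{4.2}$$

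Select points of $[0,u]$ one at a time. A point $v$ is eligible if $|v-v'|\ge2s(v)+2s(v')$ for every $v'$ already selected. At each step, select an eligible point that minimizes $s$. The process stops because $s\ge c/n$. List the selected points as $v_1<\dots<v_l$, and put $s_i=s(v_i)$ and $d_i=v_{i+1}-v_i\ge2(s_i+s_{i+1})$.

Every $v\in[0,u]$ loses eligibility when some $v_j$ with $s_j\le s(v)$ is selected. For that point, $s_j+|v-v_j|\le5s(v)$. By the separation of the selected points, $\min_j(s_j+|v-v_j|)$ is attained at a selected point adjacent to $v$. Integrating over each gap and the two end intervals gives
$$\int_0^u\frac{dv}{s(v)}\le5\sum_{i<l}\Big[\log\Big(1+\frac{d_i}{s_i}\Big)+\log\Big(1+\frac{d_i}{s_{i+1}}\Big)\Big]+C\log n.$$
We have $\log(1+x)\le2\log x$ for $x\ge2$. When $l\ge2$, all $s_i$ lie in $[c/n,1]$, so the sums of $\log(d_i/s_{i+1})$ and of $\log(d_i/s_i)$ differ by $|\log(s_1/s_l)|\le C\log n$. Hence
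$$D_n(u)\le C\sum_{i<l}\log(d_i/s_i)+C\log n. \tag{4.3}$$

The blocks $B_i=[(v_i-s_i)\vee0,\ v_{i+1}-s_{i+1})$, $i<l$, are disjoint. Apply Lemma 3.3 to $B_i$ with $a'=v_i+s_i$, so that $b-a'\ge d_i/2$. By (4.2) and the choice of $K$, we get $q(B_i)\le\sqrt{s_i/d_i}$. Combining this with (3.8) and (4.3) proves (4.1). ∎

### 4.2. The Airy correction

Let $\eta_u'$ be the almost everywhere derivative of the monotone function $\eta_u$. Put $\sigma_u^2(v)=\alpha_uL''(\eta_u(v))$ and
$$\kappa(u)=\frac{a_1}{2^{1/3}}\int_0^u\big(\sigma_u(v)\,\eta_u'(v)\big)^{2/3}dv. \tag{4.4}$$
This is finite because $\eta_u'$ is integrable. Almost everywhere on $\{\eta_u>0\}$, the integrand equals $(|g_u''|/\sigma_u)^{2/3}$. So $\kappa(u)$ measures the absolutely continuous curvature of the majorant on the region where the input is twisted.

**Theorem 4.2 (Second-order LDP).** *Assume (A), and fix $t\in(0,1)$ and $w>0$. For every distribution $F$ on $[0,\infty)$, the minimum $\kappa=\min\{\kappa(u):H(u)=J\}$ is attained, and*
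$$\log\mathbb P(W^n(t)\le w)=-nJ-\kappa n^{1/3}+o(n^{1/3}).$$

*Proof.* If $\eta_u'(v)>0$, then $0<\eta_u<\eta_u(u-)$ near $v$, so the last part of Lemma 3.2 applies there. Together with Fatou's lemma, it shows that $\kappa(\cdot)$ is lower semicontinuous on the set of minimizers of $H$. That set is compact by Lemmas 3.1 and 3.2, so the minimum is attained.

Fix an integer $\ell\ge1$. In both parts below, we divide the interval on which the Poisson process lives into equal blocks of length $h_n\sim\ell n^{-1/3}$. Let $B_n(v)$ be the block containing $v$. To *rescale* a block, we map it linearly onto $[0,\ell]$ from right to left, divide $(Z,Y)$ by $n^{1/3}$, and multiply the measure $\rho$ by $n^{1/3}$. This preserves $\int Z\,d\rho$.

**a) The bound $\liminf n^{-1/3}\mathcal E_n\ge\kappa$.** By (3.4), it suffices to prove, for every sequence $u_n\in\mathcal U$, that
$$\liminf n^{-1/3}\big[n(H(u_n)-J)-\log R_n^+(u_n)\big]\ge\kappa. \tag{4.5}$$
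Pass to a subsequence that attains the lower limit, which we may assume finite. Then $H(u_n)\to J$. Along a further subsequence, $u_n\to u$ and the conclusions of Lemma 3.2 hold. If $\rho_u=0$, then $\kappa=0$ and (4.5) is trivial.

Otherwise, fix $v\in(0,u)$ at which $\beta=\eta_u'(v)$ exists and is positive and finite. By Lemma 3.2, $\eta_{u_n}(v)\to\eta_u(v)$ and
$$n^{1/3}\big[\eta_{u_n}(v+xn^{-1/3})-\eta_{u_n}(v)\big]\to\beta x$$
locally uniformly in $x$. On the rescaled block $B_n(v)$, the measure therefore converges weakly to $\beta$ times Lebesgue measure. In particular, its support eventually meets every open subinterval of $[0,\ell]$.

By Lemma 3.4, the rescaled increments of $Z$ converge to Brownian motion with variance $\sigma_u^2(v)$. By Skorokhod's representation, we may take this convergence to be almost sure and uniform.

Consider rescaled starting values $z_n$ that nearly attain $q(B_n(v))$. The integrand defining $q$ is at most $1$. Along subsequences with $z_n\to\pm\infty$, it tends to $0$. Along subsequences with $z_n\to z\in\mathbb R$, its upper limit is at most the variable $V_\ell$ of Lemma 1.1. Indeed, a limit path that is negative somewhere is negative on an interval, and that interval eventually meets the support. Thus
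$$\limsup_nq(B_n(v))\le\sup_z\mathbb E_zV_\ell.$$

By (3.8),
$$-\log R_n^+(u_n)\ge h_n^{-1}\int_0^{u_n}-\log q(B_n(v))\,dv.$$
The integrand is nonnegative. Apply Fatou's lemma as $n\to\infty$, and again as $\ell\to\infty$. Lemma 1.1 then gives $\liminf -n^{-1/3}\log R_n^+(u_n)\ge\kappa(u)\ge\kappa$, which proves (4.5).

**b) The bound $\limsup n^{-1/3}\mathcal E_n\le\kappa$.** Fix $u$ with $H(u)=J$ and $\kappa(u)=\kappa$. Fix $\delta\in(0,1)$, and put $\Sigma=[\delta,3\delta]^2$. For a block $B=[a,b)$, let $q^-(B)$ be the infimum, over starting values $(Z,Y)(b)\in n^{1/3}\Sigma$, of
$$\mathbb E^u\big[e^{-\int_BZ\,d\rho_u};\ Z\ge0\text{ on }B,\ (Z,Y)(a)\in n^{1/3}\Sigma\big].$$

Apply Lemma 3.5 with $\omega=\omega'=\delta n^{1/3}$. It gives $p=p(\delta,\ell)>0$ such that, for large $n$ and every block,
$$q^-(B)\ge p\,e^{-4\delta n^{1/3}\rho_u(B)}.$$
For large $n$, the rightmost block lies in $[u-\varepsilon,u)$, and across it the process reaches $n^{1/3}\Sigma$ with probability at least $p$. By independence of increments, $R_n^-(u,3\delta n^{1/3})\ge p\prod_Bq^-(B)$. Hence
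$$-\log R_n^-(u,3\delta n^{1/3})\le\sum_B-\log\big(q^-(B)\vee p\big)+C\delta n^{1/3}-\log p. \tag{4.6}$$
The summands are bounded, even on blocks that carry the singular part of $\rho_u$.

Let $v$ be a point where $\beta=\eta_u'(v)\in[0,\infty)$ exists. Let $(X,X')$ be a planar Brownian motion with covariance (3.9), taken at $\alpha=\alpha_u$ and $\zeta=\eta_u(v)$. Rescale as in part a), and apply Fatou's lemma along convergent sequences of starting values. This gives
$$\liminf_nq^-(B_n(v))\ge q_\ell(v):=\inf_{(z,y)\in\Sigma}\mathbb E_{z,y}\big[e^{-\beta\int_0^\ell X};\ X>0\text{ on }[0,\ell],\ (X,X')(\ell)\in\operatorname{int}\Sigma\big].$$
By (3.5), (4.6) and the reverse Fatou lemma,
$$\limsup_nn^{-1/3}\mathcal E_n\le\int_0^u-\frac{\log q_\ell(v)}{\ell}\,dv+C\delta. \tag{4.7}$$

It remains to let $\ell\to\infty$. The covariance matrices are bounded and uniformly positive definite. So, from any point of $\Sigma$, there is probability at least $p'(\delta)>0$ of being in $\operatorname{int}\Sigma$ one time unit later while keeping $0<X<4\delta$. Repeating this $\ell$ times bounds the integrand in (4.7) by the integrable function $-\log p'+4\delta\eta_u'(v)$.

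Next, the increments of $X'$ are a constant multiple of those of $X$, plus those of an independent nondegenerate Brownian motion. Given a path of $X$ with both endpoints in $[\delta,3\delta]$, the event $X'(\ell)\in(\delta,3\delta)$ therefore has probability at least $c(\delta)\ell^{-1/2}$. By Lemma 1.1,
$$-\ell^{-1}\log q_\ell(v)\to2^{-1/3}a_1\big(\sigma_u(v)\eta_u'(v)\big)^{2/3}.$$
Dominated convergence in (4.7) gives the bound $\kappa+C\delta$. Letting $\delta\to0$ completes the proof. ∎

### 4.3. Rush hours

In this subsection, constants may also depend on $F$. Call $F$ a *rush hour* if it is supported on an interval $[0,T]$ and has there a continuous nondecreasing density $f$, with $f(0)=0$ and $f>0$ on $(0,T]$. Then $Q$ is concave and continuously differentiable on $(0,1)$, and $Q'(0+)=\infty$. The fluid workload $\bar w$ is positive exactly when $f(Q(t))\,\mathbb E\nu>1$, that is, when the server is overloaded at the typical arrival time of job $\lfloor nt\rfloor$.

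For a rush hour, $g_u$ follows $Q$ up to the tangent from $(u,w+Q(u))$. Hence $g_u'=Q'\vee\lambda_u$, and $Q'$ takes every value in $(\lambda_u,\infty)$ on $(0,u)$.

**Lemma 4.1.** *Let $F$ be a rush hour and $0<w<\bar w$. Then every minimizer $u$ of $H$ has $\rho_u\ne0$; equivalently, $\lambda_u<\alpha_u\mathbb E\nu$.*

*Proof.* Suppose that $\rho_u=0$. Then $\alpha_u=t/u$, $H(u)=I_t(u)$ and $u\lambda_u\ge t\,\mathbb E\nu$. The assumption $w<\bar w$ says that $\lambda_t<\mathbb E\nu$, so $u\ne t$.

In $\Psi_{u'}$, replace $g_{u'}'$ by its minimum $\lambda_{u'}$, and maximize over $\alpha$. This gives
$$H(u')\le I_t(u')+t\Lambda(u'\lambda_{u'}/t),\qquad \Lambda(y)=\sup_{x\ge0}\{-xy-\log L(x)\}.$$
We have $\Lambda(y)=0$ for $y\ge\mathbb E\nu$. As $y\uparrow\mathbb E\nu$, the maximizing $x$ tends to $0$, so Jensen's inequality gives $\Lambda(y)\le x(\mathbb E\nu-y)=o(\mathbb E\nu-y)$.

By (3.3), $\lambda_{u'}$ is locally Lipschitz in $u'$. Thus $H(u')\le I_t(u')+o(|u'-u|)$. Since $I_t'(u)\ne0$, the point $u$ does not minimize $H$. ∎

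**Corollary 4.1.** *Assume (A), and fix $t\in(0,1)$.*

*a) If $F$ has a nonincreasing density on $[0,\infty)$, then $\mathcal E_n=O(\log n)$ for every $w>0$.*

*b) Let $F$ be a rush hour whose density has a continuous positive derivative on $(0,T)$. For every $w\in(0,\bar w)$, we have $\mathcal E_n\sim\kappa n^{1/3}$ with $\kappa>0$.*

*c) For each $\gamma\in(0,1/3)$, there is a rush hour with $\bar w>0$ such that $\mathcal E_n\asymp n^\gamma$ for every $w\in(0,\bar w)$.*

*Proof.* a) Here $Q$ is convex, so $g_u$ is affine and $\rho_u$ is carried by $\{0\}$. At a minimizer of $H$ we have $r_{n,u}(v)\ge v\vee(c/n)$. Hence $\Delta_n=O(\log n)$, and Theorem 4.1 applies.

b) Let $u$ minimize $H$. By Lemma 4.1, the set $\{v:\lambda_u<Q'(v)<\alpha_u\mathbb E\nu\}$ is a nonempty open subinterval of $(0,u)$. On it $Q''<0$, and so $\eta_u'>0$. Thus $\kappa(u)>0$ for every minimizer, and Theorem 4.2 applies.

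c) Choose $d\in(0,1)$ with $\gamma=d/(1+2d)$. Let $\mathcal C\subset[0,1]$ be the symmetric self-similar Cantor set of dimension $d$, and let $\Xi$ be its Cantor function. We use two standard facts, valid for $0<x\le1$:

- an interval of radius $x$ centered on $\mathcal C$ has $d\Xi$-mass of order $x^d$;
- the $x$-neighborhood of $\mathcal C$, or of a fixed self-similar piece of it, has length of order $x^{1-d}$.

Define
$$Q(v)=b\int_0^v\frac{dx}{\Xi(x)},\qquad 0<b<\Xi(t)\,\mathbb E\nu.$$
The integral converges because $\Xi(x)\asymp x^d$. The density is $f=(\Xi\circ F)/b$, so $F$ is a rush hour with $\bar w>0$. Put $x_n=n^{-1/(1+2d)}$, so that $x_n^{-d}=n^\gamma$.

At a minimizer $u$ of $H$, the twist $\eta_u$ is a Lipschitz function of $\Xi$. So $\rho_u\le C\,d\Xi$, which implies $r_{n,u}(v)\ge\operatorname{dist}(v,\mathcal C)\vee cx_n$. Summing over dyadic distances gives
$$\Delta_n\le D_n(u)\le C\sum_{i\ge0}(2^ix_n)^{-d}\le Cn^\gamma.$$

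For the reverse bound, suppose that $n(H(u_n)-J)+D_n(u_n)=o(n^\gamma)$ along a subsequence, with $u_n\in\mathcal U$. We may assume that $u_n$ tends to a minimizer $u$ and that the conclusions of Lemma 3.2 hold. By Lemma 4.1, there are $v_1<v_2$ with
$$\lambda_u<Q'(v_2)<Q'(v_1)<\alpha_u\mathbb E\nu.$$
Since $\Xi(v_1)<\Xi(v_2)$, the interval $(v_1,v_2)$ contains a self-similar piece $\mathcal C'$ of $\mathcal C$. On $[v_1,v_2]$, the twist $\eta_u$ is a smooth function of $\Xi$ with positive derivative. By Lemma 3.2, $\rho_{u_n}\ge c\,d\Xi$ on $(v_1,v_2)$ for large $n$.

For a large constant $K$, every $v$ within $Kx_n$ of $\mathcal C'$ then satisfies $r_{n,u_n}(v)\le2Kx_n$. This gives $D_n(u_n)\ge cx_n^{-d}=cn^\gamma$, a contradiction. So $\Delta_n\asymp n^\gamma$, and Theorem 4.1 applies. ∎

For example, take $F(x)=x^2$ on $[0,1]$, exponential service times and $0<w<\bar w$. At a minimizer $u$, the support of $\rho_u$ is an interval $[v_0,v_1]$, where $2\sqrt{v_0}=1/(\alpha_u\mathbb E\nu)$ and $2\sqrt{v_1}=1/\lambda_u$. On this interval $\eta_u(v)=((v/v_0)^{1/4}-1)/\mathbb E\nu$, and (4.4) becomes
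$$\kappa(u)=a_1\Big(\frac2{\mathbb E\nu}\Big)^{1/3}\,\frac{v_1^{1/4}-v_0^{1/4}}{v_0^{1/12}}.$$

## 5. Conclusions

Under (A), for $t\in(0,1)$ and $w>0$, the $o(n)$ error in the large deviations estimate of a short wait can be improved to $O(n^{1/3})$, uniformly over arrival distributions. The exponent $1/3$ cannot be lowered. Uniform arrivals have a logarithmic error because the twist is constant. For $F(x)=x^\theta$ with any $\theta>1$, and $w$ below the fluid workload, the estimate $e^{-nJ}$ is too large by the factor $\exp((\kappa+o(1))n^{1/3})$ with $\kappa>0$.

We have not treated the overflow tail, the boundary cases $t=1$ and $w=0$, or service times bounded away from zero. It would also be interesting to find the term that follows $\kappa n^{1/3}$ for smooth rush hours, and to decide whether the conditioned input converges locally to the diffusion of Ferrari and Spohn [5].

## References

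[1] Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31**.

[2] Bet, G., van der Hofstad, R. and van Leeuwaarden, J. S. H. Heavy-traffic analysis through uniform acceleration of queues with diminishing populations. arXiv:1412.5329.

[3] Boxma, O., Kella, O. and Mandjes, M. Finite customer-pool queues. arXiv:2410.06890.

[4] Corwin, I. and Parekh, S. Limit shape of subpartition maximizing partitions. arXiv:1907.09628.

[5] Ferrari, P. L. and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Ann. Probab.* **33**, 1302–1325.

[6] Glynn, P. W. and Honnappa, H. On Gaussian limits and large deviations for queues fed by high intensity randomly scattered traffic. arXiv:1708.05584.

[7] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81**.

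[8] Honnappa, H. (2017). Rare events of transitory queues. arXiv:1705.08410.

[9] Honnappa, H., Jain, R. and Ward, A. R. (2015). A queueing model with independent arrivals, and its fluid and diffusion limits. *Queueing Systems* **80**.

[10] Mallein, B. (2015). Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.* **125**. arXiv:1307.4496.

[11] Mandjes, M. and Rutgers, D. T. A queue with independent and identically distributed arrivals. *J. Appl. Probab.*, published online 2024.

[12] Mogul'skiĭ, A. A. (1974). Small deviations in a space of trajectories. *Theory Probab. Appl.* **19**.

[13] Ott, S. and Velenik, Y. Random walk conditioned to stay above a non-flat floor: curvature effects. arXiv:2511.09280.

[14] Shen, Z. (1995). $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier* **45**.
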